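# Exact remainder and limit law for the prediction error matrix decomposition in multivariate harmonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how periodic components among the regressors change the prediction error matrix of a vector autoregression of order $p$ fitted to $N$ observations. Sagawa (2026) stated a decomposition of this matrix for one frequency and $p^4=o(N)$. We correct its periodic term and obtain a second-order expansion for any fixed number of frequencies and every divergent $p=o(N)$, assuming four moments. When $p\log^2p=o(N)$, the remainder is of order $(pN)^{-1/2}$ and has an explicit normal limit. The same bound holds for a typical order below any $P=o(N)$. As a consequence, when $p\log^2p=o(N)$, each omitted periodic component raises the log-determinant of the prediction error matrix by asymptotically $2/p$.

*Mathematics Subject Classification.* 62M10, 62M15, 62H12.
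*Key words and phrases.* Harmonic regression, long vector autoregression, model misspecification, prediction error matrix.

## 1 Introduction

A cycle that is left in a time series affects every autoregression fitted to it. A long autoregression absorbs most of the cycle, and criteria for the number of periodic components must detect the small part that remains in the prediction error. It is therefore useful to know the size of this part and of its fluctuation.

We consider the $d$-dimensional harmonic regression model
$$Y_t=\sum_{k=1}^r\{\alpha_k\cos(t\theta_k)+\beta_k\sin(t\theta_k)\}+X_t,\tag{1.1}$$
where the $\theta_k\in(0,\pi)$ are distinct, $(\alpha_k,\beta_k)\ne0$, and $X_t$ is stationary with mean zero and spectral density matrix $f$.

For scalar series, Kavalieris and Hannan (1994) selected $r$ through autoregressive prediction errors. Sagawa, Liu and Patilea (2026, Lemma 3.3) give the scalar excess error up to $o(1/p)$ when $p=O(\log N/\log\log N)$. The closest work is Sagawa (2026, Theorem 3.4). For $r=1$ and $p^4=o(N)$, under a condition on cumulants of all orders, it splits the misspecified prediction error matrix into an autoregressive part and a periodic part, with a stated remainder $O_p(p^2\log N/N)$. Section 4 shows that both the periodic part and the remainder need correction.

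The periodic part involves a quadratic form in an inverse sample covariance matrix. Inverse Toeplitz forms were studied by Hannan and Wahlberg (1989). Ioannidis (1994) proved asymptotic normality of the related Capon estimator by reducing it to a quadratic form in the data, and we use the same kind of linearization. The usual treatment of long autoregressions, going back to Berk (1974), needs the inverse sample covariance matrix to be bounded. This cannot cover all $p=o(N)$. Indeed, Onatski and Kargin (2024) show for Gaussian white noise that the smallest eigenvalue tends to zero when $p/N\to c\in(0,1)$, and hence also along some sequences with $p/N\to0$.

We make three contributions. First, we give a finite-sample identity for the misspecified prediction error matrix. Second, we prove a lower bound for the sample covariance matrix that is weighted around one frequency and holds for all $p=o(N)$. Third, we combine the two to identify the remainder of the decomposition and its limit law. The rate $p^2\log N/N$ is negligible relative to the periodic part only when $p^3\log N=o(N)$, whereas $(pN)^{-1/2}$ is negligible whenever $p=o(N)$.

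We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^*$ for the conjugate transpose. Singular matrices are inverted in the Moore–Penrose sense. Positive constants $c,c_1,\dots$, and those implied by $\lesssim$, do not depend on $p$ or $N$. Differences of frequencies are taken modulo $2\pi$.

Section 2 defines the prediction error matrices and states the identity. Section 3 contains the decomposition, Section 4 an example, and Section 5 the conclusion. The proofs are in the appendices.

## 2 Preliminary

We impose the following condition on the stationary component.

**Assumption 2.1.** $X_t=\sum_{j\ge0}\Psi_jU_{t-j}$, where the $U_t\in\mathbb R^d$ are i.i.d. with mean zero, covariance matrix $\Xi>0$ and finite fourth moments. Moreover $\Psi_0=I$, $\sum_j j\|\Psi_j\|<\infty$, and $\Psi(z)=\sum_j\Psi_jz^j$ is nonsingular for $|z|\le1$.

This covers every stable vector autoregression with such innovations. By Wiener's lemma, $\Psi(z)^{-1}=I-\sum_{j\ge1}A_jz^j$ with $\sum_jj\|A_j\|<\infty$. Put
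$$\Phi(\lambda)=\sum_{j\ge1}A_je^{-ij\lambda},\qquad G(\lambda)=2\pi f(\lambda)=\Psi(e^{-i\lambda})\,\Xi\,\Psi(e^{-i\lambda})^*.$$

Let $X_t(p)=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top$. Let $X$ and $X(p)$ have columns $X_t$ and $X_t(p)$, $1\le t\le N$, and define $Y$, $Y(p)$ and $U$ likewise. Set
$$\hat\Gamma=\frac1NX(p)X(p)^\top,\qquad\Gamma=\mathbb E\hat\Gamma,\qquad \hat A=(\hat A_1,\dots,\hat A_p)=\frac1NXX(p)^\top\hat\Gamma^{-1}.$$
As in Sagawa (2026), $\hat\Sigma_X(p)$ and $\hat\Sigma_Y(p)$ are the residual covariance matrices, with divisor $N$, of the least squares regressions of $X$ on $X(p)$ and of $X$ on $Y(p)$. We also consider $\tilde\Sigma_Y(p)$, obtained by regressing $Y$ on $Y(p)$.

For $k\le r$, let $\rho_k=(\alpha_k-i\beta_k)/2$, $\rho_{r+k}=\bar\rho_k$ and $\theta_{r+k}=-\theta_k$. Define
$$e(\lambda)=p^{-1/2}(e^{-i\lambda},\dots,e^{-ip\lambda})^\top\otimes I_d,\qquad J_k=\sqrt p\,e(\theta_k)\rho_k.$$
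Let $J=(J_1,\dots,J_{2r})$ and $\rho=(\rho_1,\dots,\rho_{2r})$, and let $S$ be the $2r\times N$ matrix with entries $e^{it\theta_k}$. Then $Y=X+\rho S$ and $Y(p)=X(p)+JS$. Finally, put
$$C=\hat AJ,\qquad K=J^*\hat\Gamma^{-1}J,\qquad H=\frac1NX(p)S^*,\qquad\eta=\frac1N\{X-\hat AX(p)\}S^*,$$
$$V=\frac1NSS^*-H^*\hat\Gamma^{-1}H,\qquad\Lambda=I+H^*\hat\Gamma^{-1}J.$$
The $k$th column of $C$ is $(\sum_j\hat A_je^{-ij\theta_k})\rho_k$. The columns of $\eta$ are Fourier coefficients of the autoregressive residuals.

**Proposition 2.2.** *If $\hat\Gamma$ and $V$ are nonsingular, then*
$$\hat\Sigma_Y(p)-\hat\Sigma_X(p)=(C-\eta V^{-1}\Lambda)(K+\Lambda^*V^{-1}\Lambda)^{-1}(C-\eta V^{-1}\Lambda)^*-\eta V^{-1}\eta^*.\tag{2.1}$$
*The same identity holds for $\tilde\Sigma_Y(p)$ with $C-\rho$ in place of $C$.*

See Appendix A for the proof. The periodic part of the decomposition involves the deterministic matrices
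$$\mathcal F_p=(I+J^*\Gamma^{-1}J)^{-1},\qquad Q=\operatorname{diag}(q_1,\dots,q_{2r}),\qquad q_k=\rho_k^*\{2\pi f(\theta_k)\}^{-1}\rho_k.$$

**Proposition 2.3.** *Under Assumption 2.1, $J^*\Gamma^{-1}J=pQ+O(1)$, and hence $\mathcal F_p=(pQ)^{-1}+O(p^{-2})$.*

This is an estimate of the type given by Hannan and Wahlberg (1989). Appendix B contains a short proof.

## 3 Prediction error matrix decomposition

We now evaluate (2.1) as the order grows.

**Assumption 3.1.** $p=p_N\to\infty$ and $p/N\to0$.

For $l\in\mathbb Z/p\mathbb Z$, let $|l|$ be its cyclic distance from $0$ and let $\langle l\rangle=1+|l|$. Given $\theta$, put $\lambda_l=\theta+2\pi l/p$. The columns of the matrices $e(\lambda_l)$ form an orthonormal basis of $\mathbb C^{dp}$. Define
$$\Omega_\theta=\sum_l\langle l\rangle\,e(\lambda_l)e(\lambda_l)^*.$$
The first lemma shows that small eigenvalues of $\hat\Gamma$ do little harm near a fixed frequency.

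**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, for each $\theta$ there is $\delta>0$ such that $\mathbb P(\hat\Gamma\ge\delta\,\Omega_\theta^{-1/2})\to1$.*

**Lemma 3.3.** *Under Assumptions 2.1 and 3.1, $H^*\hat\Gamma^{-1}H=O_p(p/N)$ and*
$$K=J^*\Gamma^{-1}J-p\sqrt{p/N}\,\{QZ_N+o_p(1)\}.\tag{3.1}$$
*Here $Z_N=\operatorname{diag}(z_{N,1},\dots,z_{N,r},z_{N,1},\dots,z_{N,r})$, and $(z_{N,1},\dots,z_{N,r})$ converges in distribution to a vector of independent $\mathcal N(0,2/3)$ variables $z_1,\dots,z_r$.*

The other random quantities in (2.1) are measured by
$$\kappa_p=1+\|C\|+\sqrt N\,\|\eta\|.$$

**Lemma 3.4.** *Under Assumption 2.1, $\kappa_p=O_p(1)$ in each of the following cases.*

*(a) $p\to\infty$ and $p\log^2p=o(N)$.*

*(b) $p$ is uniform on $\{1,\dots,P\}$ and independent of the data, where $P\to\infty$ and $P=o(N)$.*

*In case (a), moreover, $C\to(\Phi(\theta_k)\rho_k)_{k\le2r}$ and $\hat\Sigma_X(p)\to\Xi$ in probability.*

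The three lemmas are proved in Appendices C, D and E. They lead to our main result, proved in Appendix F.

**Theorem 3.5.** *Suppose that Assumption 2.1 holds, and let*
$$\mathcal R_p=\hat\Sigma_Y(p)-\{\hat\Sigma_X(p)+C\mathcal F_pC^*\}.$$

*(i) For every sequence of orders satisfying Assumption 3.1,*
$$\sqrt{pN}\,\mathcal R_p=CQ^{-1}Z_NC^*+\kappa_p^2\,o_p(1).\tag{3.2}$$

*(ii) In both cases of Lemma 3.4, (3.2) holds without the factor $\kappa_p^2$. Moreover $\mathcal R_p=O_p\{(pN)^{-1/2}\}$ and*
$$\hat\Sigma_Y(p)=\hat\Sigma_X(p)+C(pQ)^{-1}C^*+O_p\{p^{-2}+(pN)^{-1/2}\}.\tag{3.3}$$

*(iii) In case (a), with $\Pi_k=2q_k^{-1}\operatorname{Re}\{\Phi(\theta_k)\rho_k\rho_k^*\Phi(\theta_k)^*\}$,*
$$p\{\hat\Sigma_Y(p)-\hat\Sigma_X(p)\}\xrightarrow{\ \mathbb P\ }\sum_{k=1}^r\Pi_k,\qquad\sqrt{pN}\,\mathcal R_p\xrightarrow{\ d\ }\sum_{k=1}^rz_k\Pi_k.$$

By (iii), the rate $(pN)^{-1/2}$ is exact as soon as some $\Phi(\theta_k)\rho_k\ne0$. The limit law depends on the innovations only through $\Xi$.

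**Corollary 3.6.** *Theorem 3.5 holds for $\tilde\Sigma_Y(p)$, with $C-\rho$ in place of $C$ and $\Phi-I$ in place of $\Phi$. In case (a),*
$$p\{\log\det\tilde\Sigma_Y(p)-\log\det\hat\Sigma_X(p)\}\xrightarrow{\ \mathbb P\ }2r.$$

Thus, to first order, the cost of an omitted cycle depends neither on its amplitude nor on $d$ or $f$.

**Remark 3.7.** The condition $p=o(N)$ is the natural boundary for replacing $K$ by $pQ$. For all sufficiently small $c>0$, the convergence $K/p\to Q$ in probability fails when $p=\lfloor cN\rfloor$. Otherwise a diagonal argument would give orders satisfying Assumption 3.1 with $p^3/N\to\infty$ and $\sqrt{N/p}\,(K/p-Q)\to0$ in probability. This contradicts (3.1) and Proposition 2.3.

## 4 Example

Let $d=r=1$, $X_t=X_{t-1}/2+U_t$ with standard normal $U_t$, and $Y_t=2\cos(\pi t/2)+X_t$. This model satisfies the assumptions of Sagawa (2026). Here $\rho_1=1$, $f(\pi/2)=2/(5\pi)$ and $Q=(5/4)I$. In case (a), we have $C\to(-i/2,\,i/2)$, and Theorem 3.5 gives
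$$p\{\hat\Sigma_Y(p)-\hat\Sigma_X(p)\}\xrightarrow{\ \mathbb P\ }\frac25,\qquad\sqrt{pN}\,\mathcal R_p\xrightarrow{\ d\ }\mathcal N\Big(0,\frac8{75}\Big).$$
Theorem 3.4 of Sagawa (2026) has $f$ where $Q$ has $(2\pi f)^{-1}$, and would give $5\pi/4$ for the first limit. The version with $f^{-1}$ in its proof would give $1/(5\pi)$.

The remainder stated there must also be changed. The matrix $\Gamma^{-1}$ is tridiagonal, with diagonal $(1,5/4,\dots,5/4,1)$ and off-diagonal entries $-1/2$. For even $p$,
$$\mathcal F_p^{-1}=\begin{pmatrix}5p/4+1/2&i\\-i&5p/4+1/2\end{pmatrix}.$$
If $p\to\infty$ through even values and $p^3=o(N)$, then $p^2\mathcal R_p=o_p(1)$, so
$$p^2\{\hat\Sigma_Y(p)-\hat\Sigma_X(p)-C(pQ)^{-1}C^*\}\xrightarrow{\ \mathbb P\ }-\frac4{25}.$$
Even with the corrected constant, the remainder is therefore not $O_p(p^2\log N/N)$ when $p^4\log N=o(N)$. The example also shows that neither error term in (3.3) can be removed.

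## 5 Conclusion

We have obtained the prediction error matrix decomposition with its correct periodic part, the exact order of its remainder, and a normal limit. The expansion (3.2) holds for every divergent $p=o(N)$. Beyond $p\log^2p=o(N)$, we have bounded $\kappa_p$ only for a typical order, and we do not know whether it is bounded along every sequence. The effect of estimating the frequencies and amplitudes is not treated here.

## References

An, H.-Z., Chen, Z.-G., Hannan, E.J., 1983. The maximum of the periodogram. Journal of Multivariate Analysis 13, 383–400.

Berk, K.N., 1974. Consistent autoregressive spectral estimates. The Annals of Statistics 2, 489–502.

Burg, J.P., 1972. The relationship between maximum entropy spectra and maximum likelihood spectra. Geophysics 37, 375–376.

Hannan, E.J., Wahlberg, B., 1989. Convergence rates for inverse Toeplitz matrix forms. Journal of Multivariate Analysis 31, 127–135.

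Ioannidis, E.E., 1994. On the behavior of a Capon-type spectral density estimator. The Annals of Statistics 22, 2089–2114.

Kavalieris, L., Hannan, E.J., 1994. Determining the number of terms in a trigonometric regression. Journal of Time Series Analysis 15, 613–625.

Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., 2005. Smallest singular value of random matrices and geometry of random polytopes. Advances in Mathematics 195, 491–523.

Onatski, A., Kargin, V., 2024. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

Sagawa, R., 2026. Prediction error matrix under model misspecification for multivariate harmonic time series regression models.

Sagawa, R., Liu, Y., Patilea, V., 2026. An information criterion for detecting periodicities in functional time series. arXiv:2603.21161.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389–434.

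## Appendix A. Proof of Proposition 2.2

Let $\tilde S=S-H^*\hat\Gamma^{-1}X(p)$. Then
$$X(p)\tilde S^*=0,\qquad N^{-1}\tilde S\tilde S^*=N^{-1}S\tilde S^*=V,\qquad N^{-1}X\tilde S^*=\eta.$$
The complex span $\mathcal L$ of the rows of $X(p)$ and $S$ has dimension $dp+2r$. Regressing $X$ on $\mathcal L$ leaves the residual covariance matrix $\hat\Sigma_X(p)-\eta V^{-1}\eta^*$.

Put $W=J^*\hat\Gamma^{-1}X(p)-\Lambda^*V^{-1}\tilde S$. Direct calculation gives
$$N^{-1}X(p)W^*=J,\qquad N^{-1}SW^*=-I.$$
Hence $W$ has rank $2r$ and $Y(p)W^*=0$. The matrix $Y(p)$ has rank $dp$, because its rows together with those of $S$ span $\mathcal L$. Thus $\mathcal L$ is the orthogonal sum of the row spaces of $Y(p)$ and $W$, and
$$\hat\Sigma_Y(p)=\hat\Sigma_X(p)-\eta V^{-1}\eta^*+N^{-1}XW^*(WW^*)^{-1}WX^\top.$$
Since $N^{-1}WW^*=K+\Lambda^*V^{-1}\Lambda$ and $N^{-1}XW^*=C-\eta V^{-1}\Lambda$, we obtain (2.1).

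The matrix $Y=X+\rho S$ has the same residual on $\mathcal L$ as $X$, and $N^{-1}YW^*=N^{-1}XW^*-\rho$. This proves the second assertion. □

## Appendix B. Moment bounds and proof of Proposition 2.3

Integrals and convolutions over frequencies are taken with respect to $d\lambda/2\pi$. For a sequence $b=(b_j)$ of $d$-vectors, write $\hat b(\lambda)=\sum_jb_je^{ij\lambda}$. Let $\Delta=\hat\Gamma-\Gamma$, let $H_k$ be the $k$th column of $H$, and let $F_n(\lambda)=n^{-1}|\sum_{j=1}^ne^{ij\lambda}|^2$.

**Lemma B.1.** *Let $\xi_t=\sum_ju_j^*U_{t-j}$ and $\zeta_t=\sum_jv_j^*U_{t-j}$ have absolutely summable coefficients. Then*
$$\operatorname{Var}\Big(\frac1N\sum_{t=1}^N\xi_t\bar\zeta_t\Big)\lesssim\frac1N\iint\|\hat u(\lambda)\|^2\|\hat v(\mu)\|^2F_N(\lambda-\mu)\le\frac1N\sup_\lambda\|\hat u(\lambda)\|^2\sum_j\|v_j\|^2.\tag{B.1}$$
*For $p\le N$ and deterministic $b\in\mathbb C^{dp}$,*
$$\mathbb E\|\Delta b\|^2\lesssim\frac pN\|b\|^2,\quad
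\mathbb E\|e(\lambda)^*\Delta e(\mu)\|^2\lesssim\frac{p/N}{(1+p|\lambda-\mu|)^2},\quad
\mathbb E\|e(\lambda)^*H_k\|^2\lesssim\frac{p/N}{(1+p|\lambda-\theta_k|)^2}.\tag{B.2}$$

*Proof.* The statistic in (B.1) equals $\sum_{j,l}U_j^\top M_{jl}U_l$, where $M_{jl}=N^{-1}\sum_t\bar u_{t-j}v_{t-l}^\top$. By independence and the fourth moment condition, its variance is $\lesssim\sum_{j,l}\|M_{jl}\|_F^2$. Parseval's identity turns this sum into the middle expression of (B.1). The last inequality uses $\int F_N=1$.

The process $b^*X_t(p)$ has the form $\xi_t$ with $\hat u(\lambda)=\Psi(e^{-i\lambda})^*\hat b(\lambda)$. Applying (B.1) to each coordinate of $\Delta b$ gives the first bound in (B.2).

A column $b$ of $e(\mu)$ has $\|\hat b(\lambda)\|^2=F_p(\lambda-\mu)$. By (B.1), the second expectation is $\lesssim N^{-1}(F_p*F_N*F_p)(\lambda-\mu)$. By the spectral representation, the third is $\lesssim N^{-1}(F_p*F_N)(\lambda-\theta_k)$. Both convolutions are at most $p$. At a point $x$ they are also $\lesssim1/(px^2)$, because one factor has an argument of size at least $|x|/3$ and $F_n(y)\lesssim1/(ny^2)$. □

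*Proof of Proposition 2.3.* The eigenvalues of $G$, and hence those of $\Gamma$, are bounded above and away from zero. Let $\gamma(h)=\mathbb EX_{t+h}X_t^\top$, so that $\sum_h|h|\|\gamma(h)\|<\infty$. The $j$th block of $\tau_0(\lambda)=\Gamma e(\lambda)-e(\lambda)G(\lambda)$ is
$$-p^{-1/2}e^{-ij\lambda}\sum_{h:\,j+h\notin[1,p]}\gamma(h)e^{-ih\lambda}.$$
The norms of these blocks sum to $O(p^{-1/2})$. With $\tau=-\Gamma^{-1}\tau_0G^{-1}$ we obtain, uniformly in $\lambda$,
$$\Gamma^{-1}e(\lambda)=e(\lambda)G(\lambda)^{-1}+\tau(\lambda),\qquad\|\tau(\lambda)\|\lesssim p^{-1/2}.\tag{B.3}$$
Each block of $e(\mu)$ has norm $p^{-1/2}$. Therefore
$$e(\mu)^*\tau(\lambda)=-\{e(\mu)G(\mu)^{-1}+\tau(\mu)\}^*\tau_0(\lambda)G(\lambda)^{-1}=O(1/p).$$
Since $e(\theta_k)^*e(\theta_l)=\delta_{kl}I+O(1/p)$, the proposition follows. □

## Appendix C. Proof of Lemma 3.2

We first treat moderate orders.

**Lemma C.1.** *If $p\to\infty$ and $p\log^2p=o(N)$, then $\mathbb P(\hat\Gamma\ge cI)\to1$ for some $c>0$.*

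*Proof.* We use two known results.

- For i.i.d. centered real variables $\epsilon_t$ with finite variance, $\limsup_n\sup_\lambda|\sum_{t\le n}\epsilon_te^{it\lambda}|^2/(n\log n)\le\mathbb E\epsilon_1^2$ almost surely (An, Chen and Hannan, 1983).
- Consider a sum of independent positive semidefinite $m\times m$ matrices of norm at most $B$. If its expectation has smallest eigenvalue $\mu$, then its own smallest eigenvalue exceeds $\mu/2$ with probability at least $1-me^{-\mu/(8B)}$ (Tropp, 2012, Theorem 1.1).

Let $X_t'=\sum_{j\le p}\Psi_jU_{t-j}$ and
$$\mathcal G_i=\frac1p\sum_{t=3pi+1}^{3pi+p}X_t'(p)X_t'(p)^\top,\qquad0\le i<\lfloor N/(3p)\rfloor.$$
These matrices are i.i.d., and $\mathbb E\mathcal G_0\ge2c_1I$ for large $p$. By Parseval's identity,
$$\|\mathcal G_0\|\lesssim\frac1p\sup_\lambda\Big\|\sum_{t=1-2p}^{p-1}U_te^{-it\lambda}\Big\|^2.$$
By the first result, $\mathbb P(\|\mathcal G_0\|>c_2\log p)\to0$ for some $c_2$. Also $\mathbb E(b^*\mathcal G_0b)^2\lesssim1$ for unit vectors $b$. The Cauchy–Schwarz inequality therefore gives $\mathbb E[\mathcal G_0\mathbf 1\{\|\mathcal G_0\|\le c_2\log p\}]\ge c_1I$ for large $p$.

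Applying the second result to the truncated matrices, we find that $N^{-1}X'(p)X'(p)^\top\ge c_3I$ outside an event of probability at most $dp\exp\{-cN/(p\log p)\}\to0$. Finally,
$$N^{-1}\mathbb E\|X(p)-X'(p)\|_F^2\lesssim p\sum_{j>p}\|\Psi_j\|^2\to0.\qquad\square$$

*Proof of Lemma 3.2.* Since $\Omega_\theta\ge I$, Lemma C.1 and a subsequence argument allow us to assume $N/p\le\log^3N$.

The proof has three steps. The first two bound the sample covariance from below on narrow frequency bands, using the standard combination of a small-ball estimate and a net (see Litvak et al., 2005). The third joins the bands by cutoff functions of Ehrenpreis type.

Let $n=2p$, $\nu=N/n\to\infty$ and $\mathcal T=\{p+1,\dots,N\}$. Define a seminorm on $\mathbb C^{dn}$ by
$$|g|_*^2=\frac1N\sum_{t\in\mathcal T}|g^*X_t(n)|^2.$$

**Step 1: a small-ball estimate.** We show that there are $c>0$ and $L_0\ge5$ such that, for large $N$, every unit vector $g$ and every $L\in[L_0,\frac12\log p]$,
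$$\mathbb P(|g|_*^2\le4e^{-L})\le e^{-c\nu L^2}.\tag{C.1}$$
Passing to the real or imaginary part, it suffices to treat real unit vectors with the threshold $8e^{-L}$.

Write $\xi_t=g^\top X_t(n)=\sum_ju_j^\top U_{t-j}$ and $\xi=(\xi_t)_{t\in\mathcal T}$. Let $T=\operatorname{Cov}(\xi)$ and $\sigma=e^L/n\le p^{-1/2}$. For an independent standard normal vector $(\zeta_t)_{t\in\mathcal T}$, put $w_j=\sqrt\sigma\sum_t\zeta_tu_{t-j}$. If $\chi$ is the characteristic function of $U_0$, then
$$\mathbb Ee^{-\sigma\|\xi\|^2/2}=\mathbb E\prod_j\chi(w_j).$$
There is $c_0>0$ such that $|\chi(w)|\le e^{-w^\top\Xi w/4}$ for $\|w\|\le c_0$. The Gaussian vectors $w_j$ have $s_j:=\mathbb E\|w_j\|^2\lesssim\sigma$ and $\sum_js_j\lesssim N\sigma$. Hence
$$\sum_j\mathbb P(\|w_j\|>c_0)\lesssim\sum_js_je^{-c/s_j}\lesssim Ne^{-c'\sqrt p}.$$
Since $\sum_jw_j^\top\Xi w_j=\sigma\zeta^\top T\zeta$, it follows that
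$$\mathbb Ee^{-\sigma\|\xi\|^2/2}\le\det(I+\sigma T/2)^{-1/2}+O(Ne^{-c'\sqrt p}).\tag{C.2}$$

The Toeplitz matrix $T$ has symbol $\hat g^*G\hat g\gtrsim\|\hat g\|^2$. Some coordinate of $\hat g$ has mean square at least $1/d$. Thus there is a scalar polynomial $h$ of degree at most $n$ with $\sigma\hat g^*G\hat g/2\ge|h|^2$ on the unit circle and $\int|h|^2\gtrsim e^L/n$.

A positive definite Toeplitz determinant is a product of finite-past prediction variances. By the Kolmogorov–Szegő formula, each of them is at least the geometric mean of the symbol. Hence
$$\log\det(I+\sigma T/2)\ge(N-p)\,\mathcal I,\qquad\mathcal I=\int\log(1+|h|^2).$$

We claim that $\mathcal I\gtrsim L^2/n$. If $\max_{|z|=1}|h|^2\le e^{L/2}$, the inequality $\log(1+x)\ge x/(1+x)$ gives $\mathcal I\gtrsim e^{L/2}/n$, which suffices. Otherwise put $a=e^{-L/(8n)}$. The maximum principle for $z^nh(1/z)$ gives
$$\max_{|z|=a}|h|^2\ge a^{2n}e^{L/2}=e^{L/4}.$$
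The function $\log|h|^2$ is subharmonic, and the Poisson kernel at radius $a$ is at most $2/(1-a)$. Therefore $L/4\le2\mathcal I/(1-a)$. As $1-a\gtrsim L/n$, the claim follows.

Markov's inequality and (C.2) now give
$$\mathbb P(|g|_*^2\le8e^{-L})\le e^{4\nu}\{e^{-c\nu L^2}+O(Ne^{-c'\sqrt p})\}.$$
Since $\nu L^2\le\log^5N$, this proves (C.1) for a sufficiently large constant $L_0$.

**Step 2: narrow bands.** In Steps 2 and 3, the indices $k,l$ and their cyclic distances refer to $\mathbb Z/n\mathbb Z$. Let $\mu_l=\theta+2\pi l/n$, and let $\mathsf e_l$ be $e(\mu_l)$ with $n$ in place of $p$.

The variable $N^{-1}\sum_{t\in\mathcal T}\|\mathsf e_l^*X_t(n)\|^2$ has bounded mean and, by (B.2), variance $O(p/N)$. By Chebyshev's inequality and $\sum_l\langle l\rangle^{-4}\lesssim1$, there is a constant $M$ such that, with probability tending to one,
$$|\mathsf e_ly|_*\le M\langle l\rangle\|y\|\qquad\text{for all }l\text{ and }y\in\mathbb C^d.\tag{C.3}$$

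Put $L_k=\lceil L_0+\frac14\log\langle k\rangle\rceil$. Then $\langle k\rangle\le e^{4L_k}$, and $L_k\le\frac12\log p$ for large $p$. Let $R\ge2$ be a constant, to be chosen in Step 3. Let $\mathcal V_k$ be spanned by the columns of the $\mathsf e_l$ with $|l-k|\le RL_k$.

On the event (C.3), every unit vector $g\in\mathcal V_k$ satisfies
$$|g|_*\le M(\langle k\rangle+RL_k)\sqrt{2RL_k+1}\le e^{c_1L_k}.$$
The unit sphere of $\mathcal V_k$ has a net of mesh $e^{-(c_1+1)L_k}$ with at most $e^{c_2L_k^2}$ points. By (C.1), the probability that, for some $k$, a point of the $k$th net has $|g|_*\le2e^{-L_k/2}$ is at most $\sum_ke^{-(c\nu-c_2)L_k^2}$. This sum tends to zero, because $\nu\to\infty$ and $L_k^2\ge1+\frac14\log\langle k\rangle$. Thus, with probability tending to one,
$$|g|_*\ge e^{-L_k/2}\|g\|\qquad\text{for all }k\text{ and }g\in\mathcal V_k.\tag{C.4}$$

**Step 3: joining the bands.** Assume (C.3) and (C.4). Let $m_k=\lfloor p/L_k\rfloor$ and
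$$\phi_k(\lambda)=\Big(\frac1{m_k}\sum_{j=0}^{m_k-1}e^{ij(\lambda-\mu_k)}\Big)^{L_k}.$$
This is a polynomial in $e^{i\lambda}$ of degree at most $p$, with $\phi_k(\mu_k)=1$ and
$$|\phi_k(\lambda)|\le\min\Big\{1,\frac{2\pi L_k}{p|\lambda-\mu_k|}\Big\}^{L_k}.\tag{C.5}$$
Fix $b\in\mathbb C^{dp}$ and define $g_k\in\mathbb C^{dn}$ by $\hat g_k=\phi_k\hat b$. With $y_l=n^{-1/2}\hat b(\mu_l)$, we have $g_k=\sum_l\phi_k(\mu_l)\mathsf e_ly_l$.

For $t\in\mathcal T$, the variable $g_k^*X_t(n)$ is obtained by applying the filter with transfer function $\bar\phi_k$ to the sequence $b^*X_s(p)\mathbf 1\{1\le s\le N\}$. By (C.5),
$$\sum_ke^{-L_k}|\phi_k(\lambda)|^2\lesssim\sum_k\frac{L_k^2e^{-L_k}}{(1+p|\lambda-\mu_k|)^2}\lesssim1.$$
Parseval's identity therefore gives
$$\sum_ke^{-L_k}|g_k|_*^2\lesssim b^*\hat\Gamma b.\tag{C.6}$$

The projection of $g_k$ on $\mathcal V_k$ has norm at least $\|y_k\|$. Apply (C.4) to this projection, and (C.3) and (C.5) to the remaining terms. For $x_k=e^{-L_k}\|y_k\|$ we obtain
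$$x_k\le e^{-L_k/2}|g_k|_*+\sum_l\mathcal M_{kl}x_l,\qquad
\mathcal M_{kl}=M\langle l\rangle e^{L_l}\Big(\frac{2L_k}{|l-k|}\Big)^{L_k}\mathbf 1\{|l-k|>RL_k\}.$$
For $l\ne k$, we have $\langle l\rangle\le2|l-k|e^{4L_k}$ and $e^{L_l}\le e^{L_0+1}\langle l\rangle$. Hence
$$\mathcal M_{kl}\le\frac{64Me^{L_0+1}}{|l-k|^2}\,\sup_{L\ge5}L^4e^{8L}(2/R)^{L-4}.$$
The constants $M$ and $L_0$ do not depend on $R$, so we can choose $R$ such that $\mathcal M_{kl}\le|l-k|^{-2}/8$. All row and column sums of $\mathcal M$ are then below $1/2$, and $\|\mathcal M\|\le1/2$. By (C.6),
$$\sum_k\langle k\rangle^{-1/2}\|y_k\|^2\lesssim\sum_kx_k^2\lesssim b^*\hat\Gamma b.$$
Since $y_{2l}=2^{-1/2}e(\lambda_l)^*b$, the terms with even $k$ give $b^*\Omega_\theta^{-1/2}b\lesssim b^*\hat\Gamma b$. □

## Appendix D. Proof of Lemma 3.3

**Linearization.** Write $\Omega_k=\Omega_{\theta_k}$. By Lemma 3.2, with probability tending to one, $\hat\Gamma$ is nonsingular and $\hat\Gamma^{-1}\le\delta^{-1}\Omega_k^{1/2}$ for all $k\le2r$. By (B.2),
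$$\mathbb E\,H_k^*\Omega_k^{1/2}H_k\lesssim\frac pN\sum_l\langle l\rangle^{-3/2}\lesssim\frac pN.$$
A positive semidefinite matrix is controlled by its diagonal, so $H^*\hat\Gamma^{-1}H=O_p(p/N)$.

Let $W=\Gamma^{-1}J$, with columns $W_k$. The resolvent identity gives
$$K=J^*\Gamma^{-1}J-W^*\Delta W+W^*\Delta\hat\Gamma^{-1}\Delta W.\tag{D.1}$$
By (B.3), $W_k=\sqrt p\,e(\theta_k)u_k+b_k$, where $u_k=G(\theta_k)^{-1}\rho_k$ and $\|b_k\|\lesssim1$. By (B.2) and $\|\Omega_k\|\le p$,
$$\mathbb E\|\Omega_k^{1/4}\Delta W_k\|^2\lesssim\frac{p^2}N\sum_l\langle l\rangle^{-3/2}+\frac{p^{3/2}}N\lesssim\frac{p^2}N.$$
Thus the last term of (D.1) is $O_p(p^2/N)=o_p(p\sqrt{p/N})$. Again by (B.2),
$$W_k^*\Delta W_l=\delta_{kl}\,p\,u_k^*e(\theta_k)^*\Delta e(\theta_k)u_k+O_p(p/\sqrt N).$$
The leading terms for $k$ and $r+k$ coincide, by complex conjugation.

Put $v_k=q_k^{-1/2}\Psi(e^{-i\theta_k})^*u_k$, so that $v_k^*\Xi v_k=1$, and define
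$$\xi_{t,k}=p^{-1/2}\sum_{j=1}^pe^{ij\theta_k}v_k^*U_{t-j},\qquad z_{N,k}=\frac1{\sqrt{pN}}\sum_{t=1}^N(|\xi_{t,k}|^2-1).$$
Shifting a sum of $p$ consecutive terms by $h$ changes at most $2h$ terms. Hence $u_k^*e(\theta_k)^*X_t(p)-\sqrt{q_k}\,\xi_{t,k}$ is a filter of the innovations whose coefficient norms sum to $O(p^{-1/2}\sum_hh\|\Psi_h\|)$. By (B.1),
$$u_k^*e(\theta_k)^*\Delta e(\theta_k)u_k=q_k\sqrt{p/N}\,z_{N,k}+O_p\{(pN)^{-1/2}\}.$$
This proves (3.1).

**Normal limit.** For $k,l\le r$ and $|h|<p$, summing geometric series gives
$$|\mathbb E\xi_{t,k}\bar\xi_{t+h,l}|=\delta_{kl}(1-|h|/p)+O(1/p),\qquad\mathbb E\xi_{t,k}\xi_{t+h,l}=O(1/p).$$
The joint fourth cumulants are $O(1/p)$. Therefore
$$\operatorname{Cov}(|\xi_{t,k}|^2,|\xi_{t+h,l}|^2)=\delta_{kl}(1-|h|/p)^2+O(1/p).$$
This covariance vanishes for $|h|\ge p$, so $\operatorname{Cov}(z_{N,k},z_{N,l})\to\frac23\delta_{kl}$.

By Lindeberg's theorem, $\xi_{0,k}$ tends in law to a standard complex normal variable. Also $\mathbb E|\xi_{0,k}|^4\to2$, which is the fourth moment of the limit. Thus the $|\xi_{0,k}|^4$ are uniformly integrable.

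Average the vectors $(|\xi_{t,k}|^2-1)_{k\le r}$ over consecutive blocks of length $p$. The $\lfloor N/p\rfloor$ averages are stationary and $1$-dependent. By Jensen's inequality their squared norms are uniformly integrable, and the incomplete final block is negligible. Deleting every $m$th block changes $z_{N,k}$ by a variable of variance $O(1/m)$, and leaves independent groups that satisfy Lindeberg's condition. Letting $N\to\infty$ and then $m\to\infty$ proves joint normality. □

## Appendix E. Proof of Lemma 3.4

**Case (a).** Fix $k$, and write $\Omega=\Omega_{\theta_k}$, $\lambda_l=\theta_k+2\pi l/p$ and $e_l=e(\lambda_l)$. We first show that
$$\|\Omega^{1/2}\Gamma\hat\Gamma^{-1}\Omega^{-1/2}\|=O_p(1).\tag{E.1}$$
Let $D=\Omega^{1/2}\hat\Gamma\Gamma^{-1}\Omega^{-1/2}-\hat\Gamma\Gamma^{-1}$. Since $\hat\Gamma\Gamma^{-1}=I+\Delta\Gamma^{-1}$, (B.3) gives
$$e_j^*De_l=\big(\sqrt{\langle j\rangle/\langle l\rangle}-1\big)\{e_j^*\Delta e_lG(\lambda_l)^{-1}+e_j^*\Delta\tau(\lambda_l)\}.$$
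The square of the scalar factor is at most $\langle j-l\rangle^2/(\langle j\rangle\langle l\rangle)$, and also at most $p/\langle l\rangle$. Using these two bounds for the two terms respectively, (B.2) yields
$$\mathbb E\|D\|_F^2\lesssim\frac pN\sum_{j,l}\frac1{\langle j\rangle\langle l\rangle}+\sum_l\frac p{N\langle l\rangle}\lesssim\frac{p\log^2p}N\to0.$$
By Lemma C.1, $\hat\Gamma\Gamma^{-1}$ has a bounded inverse with probability tending to one. The same then holds for $\hat\Gamma\Gamma^{-1}+D$, which proves (E.1).

Write $X=A^{(p)}X(p)+U+\varepsilon$, where $A^{(p)}=(A_1,\dots,A_p)$ and $\varepsilon$ has columns $\sum_{j>p}A_jX_{t-j}$. Then $N^{-1}\|\varepsilon\|_F^2=o_p(p^{-2})$. The matrix $B=N^{-1}X(p)U^\top$ is an average of martingale differences, so $\mathbb EBB^\top=N^{-1}(\operatorname{tr}\Xi)\Gamma$. Consequently
$$\mathbb E\|\Omega^{-1/2}\Gamma^{-1}B\|_F^2\lesssim N^{-1}\operatorname{tr}\Omega^{-1}\lesssim N^{-1}\log p.$$
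We have $\hat A-A^{(p)}=B^\top\hat\Gamma^{-1}+N^{-1}\varepsilon X(p)^\top\hat\Gamma^{-1}$. Apply (E.1) to the first term and the Cauchy–Schwarz inequality to the second. Simultaneously for all $v\in\mathbb C^{dp}$,
$$\|(\hat A-A^{(p)})v\|\le O_p\big(\sqrt{\log p/N}\big)\|\Omega^{1/2}v\|+o_p(p^{-1})\|v\|.\tag{E.2}$$

Since $\Omega J_k=J_k$ and $\|J_k\|\lesssim\sqrt p$, (E.2) gives $\hat AJ_k\to\Phi(\theta_k)\rho_k$ in probability. By (B.2), $\mathbb E\|\Omega^{1/2}H_k\|^2\lesssim p\log p/N$, so (E.2) also gives $(\hat A-A^{(p)})H_k=o_p(N^{-1/2})$. The spectral density of $X_t-A^{(p)}X_t(p)$ is bounded uniformly in $p$. Hence
$$\eta=N^{-1}\{X-A^{(p)}X(p)\}S^*-(\hat A-A^{(p)})H=O_p(N^{-1/2}).$$
Finally,
$$\hat\Sigma_X(p)=N^{-1}UU^\top-B^\top\hat\Gamma^{-1}B+o_p(1)=\Xi+o_p(1).$$

**Case (b).** We use the telescoping relation between inverse covariance forms and autoregressions of successive orders (cf. Burg, 1972). Let $n=P+1$. By Lemmas 3.2 and 3.3 at order $n$, the matrix $\hat\Gamma$ is nonsingular with probability tending to one, and
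$$\Theta:=\operatorname{tr}(K+NH^*\hat\Gamma^{-1}H)=O_p(P).$$

For $0\le q\le P$, let the subscript $[q]$ denote a statistic of order $q$ computed from the shifted series $(X_{t-n+q})_t$. Successive Schur complements give, for $v=(v_1,\dots,v_n)\in\mathbb C^{dn}$,
$$v^*\hat\Gamma^{-1}v=\sum_{q=0}^P\Big\|\hat\Sigma_{[q]}^{-1/2}\Big(v_{n-q}-\sum_{j=1}^q\hat A_{[q],j}v_{n-q+j}\Big)\Big\|^2.$$
For $v=J_k$, the vector in parentheses is the $k$th column of $\rho-C_{[q]}$, multiplied by $e^{-i(n-q)\theta_k}$. For $v=H_k$, it is the $k$th column of $\eta_{[q]}$.

Every $\hat\Sigma_{[q]}$ has norm at most $s=N^{-1}\sum_{t=1-n}^N\|X_t\|^2=O_p(1)$. Therefore
$$\sum_{q=1}^P\{\|C_{[q]}-\rho\|^2+N\|\eta_{[q]}\|^2\}\le s\,\Theta=O_p(P),$$
and $\bar\kappa^2:=P^{-1}\sum_{q=1}^P\kappa_{[q]}^2=O_p(1)$. By stationarity, $\kappa_{[q]}$ has the law of $\kappa_q$. Thus
$$\frac1P\sum_{q=1}^P\mathbb P(\kappa_q>M)\le\mathbb E\min\{1,\bar\kappa^2/M^2\}.$$
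The limit superior of the right side, as $N\to\infty$, tends to zero as $M\to\infty$. □

## Appendix F. Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* We have $N^{-1}SS^*=I+O(1/N)$. Proposition 2.3, Lemma 3.3 and the Cauchy–Schwarz inequality give
$$K/p=Q+o_p(1),\qquad V=I+O_p(p/N),\qquad\Lambda=I+O_p(p/\sqrt N).$$
In particular, (2.1) holds with probability tending to one. Put $\epsilon_N=(p\sqrt N)^{-1}+N^{-1}$. Then
$$(K+\Lambda^*V^{-1}\Lambda)^{-1}=(I+K)^{-1}+O_p(\epsilon_N),$$
$$\eta V^{-1}\Lambda=\kappa_pO_p(p\epsilon_N),\qquad\eta V^{-1}\eta^*=\kappa_p^2O_p(N^{-1}).$$
Since $p\epsilon_N\to0$ and $(I+K)^{-1}=O_p(1/p)$, substitution in (2.1) yields
$$\hat\Sigma_Y(p)-\hat\Sigma_X(p)=C(I+K)^{-1}C^*+\kappa_p^2O_p(\epsilon_N).$$
Moreover $\sqrt{pN}\,\epsilon_N\to0$ and, by (3.1),
$$(I+K)^{-1}-\mathcal F_p=(I+K)^{-1}(J^*\Gamma^{-1}J-K)\mathcal F_p=(pN)^{-1/2}\{Q^{-1}Z_N+o_p(1)\}.$$
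This proves (i).

Part (i) and the tightness of $Z_N$ hold along every sequence satisfying Assumption 3.1. They therefore hold uniformly over $\sqrt P\le p\le P$ when $P\to\infty$ and $P=o(N)$, and so also for the random order of case (b). Lemma 3.4 and Proposition 2.3 now give (ii).

Part (iii) follows from the convergence of $C$, Lemma 3.3 and Slutsky's theorem, on combining the conjugate terms $k$ and $r+k$. □

*Proof of Corollary 3.6.* We have $\|C-\rho\|\lesssim\kappa_p$, so the preceding proof applies to the second identity of Proposition 2.2. In case (a), $\hat\Sigma_X(p)\to\Xi$ in probability. Since $\Phi(\lambda)-I=-\Psi(e^{-i\lambda})^{-1}$, a first-order expansion of $\log\det$ gives the limit
$$\sum_{k=1}^{2r}q_k^{-1}\rho_k^*\{\Psi(e^{-i\theta_k})^{-1}\}^*\,\Xi^{-1}\,\Psi(e^{-i\theta_k})^{-1}\rho_k=\sum_{k=1}^{2r}q_k^{-1}\rho_k^*G(\theta_k)^{-1}\rho_k=2r.\qquad\square$$
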